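\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Kl}{K_{\mathrm{loc}}}
\newcommand{\Kg}{K_{\mathrm{glob}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Managing Stale Information in Queues:\\ An Inverse Square Law for the Best Moving Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service system that posts its queue lengths can choose how to average its data, but usually not how old the data are. We determine, to leading order, how much demand the best average can carry before customer choice makes the queues oscillate. We study a fluid model of identical infinite-server queues with service rate $\mu$. The announcement is a linear average, with real weights of total mass one, of the queue lengths between $\Delta$ and $\Delta+L$ time units in the past. The load is the arrival rate times the sensitivity of the customers, divided by $\mu$. Let $\nu\in(0,\pi/L)$ solve $\nu\tan(\nu L/2)=\mu$, and let $\Delta/L\to0$. The largest load up to which some average keeps two logit queues linearly stable is asymptotic to $4/(\nu\Delta)^2$. The largest load up to which some average makes every solution converge, for every number of queues and every perturbed utility choice model, is asymptotic to $2/(\nu\Delta)^2$. When $\Delta/L$ is small, an explicit average with nonnegative weights gives this convergence up to load $1/(2(\nu\Delta)^2)$. By comparison, for fixed $\mu$ and $L$, constant delay and velocity announcements only reach loads of order $1/\Delta$, and equal weights only reach a bounded load.
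\end{abstract}

\section{Introduction}

Hospitals and theme parks post their congestion so that customers can go where the wait is short. The posted number is rarely current. Pender, Rand and Wesson \cite{PRW} describe an emergency room whose website runs twenty minutes behind. Dong, Yom-Tov and Yom-Tov \cite{DYY} note that hospitals commonly post a four-hour moving average, and that such information can make the loads of neighboring hospitals oscillate. The paper \cite{PRW} explains these oscillations with two fluid models, one with a constant delay and one with an equally weighted moving average. In each, the balanced state can lose its stability in a Hopf bifurcation.

A real announcement has both a lag and a window, and the two play different roles. The lag comes from software or travel time, and the manager has to accept it. The weights inside the window are the manager's choice. The question of how to report queue lengths, which motivates \cite{PRW}, therefore has a precise form. Given the lag and the window, which weights postpone the oscillations longest as demand grows, and how far can they be postponed? We answer this question asymptotically when the lag is short compared with the window.

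The earlier work closest to ours falls into three groups. The first studies particular announcements in queues. Novitzky and Pender \cite{NP} analyze several delay distributions, and Abe and Phung-Duc \cite{AP} treat a delay in joining that is divided into phases. Novitzky, Pender, Rand and Wesson \cite{NPRW} add a multiple of the queue velocity to the announcement and choose the multiple that maximizes the critical delay. They optimize local stability over one parameter, and the resulting critical arrival rate remains of order $1/\Delta$.

The second group concerns linear gain margins. We use the conformal mapping method of Tannenbaum \cite{Tan}; see also \cite{WCJG}. Dmitrishin, Khamitova, Korenovskyi and Stokolos \cite{DKKS} show that the best average of $n$ past values in a scalar recursion tolerates the gain $\cot^2\frac{\pi}{2(n+1)}$, and that the extremal weights come from Fej\'er and Suffridge polynomials. Theirs is a local result in discrete time, with a lag of one step and no service dynamics. It is the discrete ancestor of our constant $4$ and of our weight profile.

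The third group concerns nonlinear stability. Our sufficient condition for convergence is the multiplier criterion of Zames and Falb \cite{ZF}. Kharitenko and Scherer \cite{KS} prove a converse in discrete time, by using duality to build a destabilizing nonlinearity in high dimension; see also \cite{ZCH}. We adapt that idea to continuous time. A factor of two between linear and nonlinear problems is also familiar from convex optimization, and our two constructions start from the limiting forms of the heavy ball method \cite{Pol} and the optimized gradient method \cite{KF}. To our knowledge, the optimal load under a lag and a finite window has not been determined before, either locally or globally.

\subsection{Main Contributions of Paper}

All results concern the fluid model of Section \ref{sec:model} and linear announcements.
\begin{itemize}
\item We find the leading term, as $\Delta/L\to0$, of the best possible linear stability threshold. It grows like $\Delta^{-2}$, and the service rate and the window enter through a single frequency $\nu$.
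\item We find the leading term of the best possible threshold for global convergence, over all numbers of queues and all perturbed utility choice models. It is one half of the linear one. The upper bound combines duality with the Wiener--Hopf factorization of L\'evy processes.
\item We give a closed-form average with nonnegative weights that is asymptotically within a factor of four of the global optimum. It does not depend on the arrival rate, the number of queues or the choice model.
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} introduces the model and states the main theorem. Section \ref{sec:global} gives a sufficient and a necessary condition for global convergence. Section \ref{sec:upper} bounds the load that any announcement can carry, and Section \ref{sec:lower} constructs the announcements. Section \ref{sec:conc} lists the questions that remain.

\section{Weighted Moving Average Fluid Model}\label{sec:model}

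Customers arrive at rate $\lambda$ and choose among $N\ge2$ infinite-server queues with service rate $\mu>0$. Fix a lag $\Delta>0$ and a window length $L>0$. A \emph{rule} is a finite real signed measure $w$ on $[\Delta,\Delta+L]$ with total mass one. Thus a queue that has been constant throughout the window is reported correctly. The queue lengths $q_i$ and the announcements $m_i$ satisfy
\begin{equation}\label{model}
\dot q_i(t)=\lambda\,p_i(m(t))-\mu q_i(t),\qquad m_i(t)=\int q_i(t-r)\,w(dr),
\end{equation}
with continuous initial functions on $[-\Delta-L,0]$.

Let $\Sigma_N$ be the probability simplex. A \emph{choice model with sensitivity $\theta$} is a map
\[
p(m)=\operatorname*{arg\,min}_{y\in\Sigma_N}\ \{\ip{y}{m}+\Omega(y)\},
\]
where $\Omega$ is continuous on $\Sigma_N$ and $\Omega(y)-|y|^2/(2\theta)$ is convex. These are the perturbed utility models \cite{HS,FIS}. The map $p$ is $\theta$-Lipschitz, so \eqref{model} has a unique solution for all $t\ge0$. The Multinomial Logit Model of \cite{PRW} has $\Omega=\sum y_i\log y_i$ and $\theta=1/2$. By convex duality, the class contains every additive random utility model with integrable noise and $\theta$-Lipschitz choice probabilities. The system has one equilibrium, $q^*=\lambda p^*/\mu$, where $p^*$ minimizes $\Omega(y)+\lambda|y|^2/(2\mu)$.

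We call $K=\lambda\theta/\mu$ the \emph{load}. With hats denoting Laplace transforms, put
\[
F(s)=\frac{\mu\,\hat w(s)}{s+\mu},\qquad E(s)=1+KF(s).
\]
Then $F=\hat f$, where $f(t)=\mu\int_{[0,t]}e^{-\mu(t-r)}w(dr)$ is bounded, decays exponentially and vanishes for $t<\Delta$. Also $E(0)=1+K$.

For two logit queues, the difference $x=q_1-q_2$ solves
\[
\dot x(t)=-\mu x(t)-\lambda\tanh\Big(\frac12\int x(t-r)\,w(dr)\Big).
\]
Its characteristic equation is $E(s)=0$, with $K=\lambda/(2\mu)$. The two models of \cite{PRW} correspond to a point mass at $\Delta$ and to the uniform measure on $[0,L]$. We attach two critical loads to each rule.
\begin{itemize}
\item $\Kl(w)$ is the supremum of all $K$ such that $1+K'F(s)\neq0$ whenever $\Re s\ge0$ and $0\le K'\le K$. It is the load at which two logit queues first have a characteristic root on the imaginary axis.
\item $\Kg(w)$ is the supremum of all $K$ such that every solution of \eqref{model} converges to $q^*$, for every $N$, every choice model and every $\lambda$ with $\lambda\theta/\mu\le K$.
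\end{itemize}

Let $\nu$ be the unique solution in $(0,\pi/L)$ of $\nu\tan(\nu L/2)=\mu$, or equivalently of
\begin{equation}\label{nu}
\nu L+2\arctan(\nu/\mu)=\pi .
\end{equation}
Define the \emph{profile} $k$ on $[0,L]$ by
\begin{equation}\label{profile}
k(t)=\frac{H(L-t)}{\ell},\quad H(x)=x\cos\nu x+(1+\mu x)\frac{\sin\nu x}{\nu},\quad \ell=L+\frac{2\mu}{\mu^2+\nu^2}.
\end{equation}
Let $w^+$ be the probability measure on $[\Delta,\Delta+L]$ proportional to
\begin{equation}\label{wplus}
2\Delta\,\delta_\Delta(dr)+\max\{k(r-\Delta)+2\Delta k'(r-\Delta),\,0\}\,dr .
\end{equation}

\begin{theorem}\label{main}
As $\Delta/L\to0$, uniformly in $\mu>0$,
\begin{equation}\label{law}
\boxed{\ \sup_w\Kl(w)\sim\frac{4}{(\nu\Delta)^2},\qquad \sup_w\Kg(w)\sim\frac{2}{(\nu\Delta)^2}\ }
\end{equation}
where the suprema are over all rules. Moreover, there is an absolute constant $\epsilon_0>0$ such that
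\[
\Kg(w^+)\ge\frac{1}{2(\nu\Delta)^2}\qquad\text{whenever }\Delta/L\le\epsilon_0 .
\]
\end{theorem}

We have $\nu^{-2}\sim L^2/\pi^2$ as $\mu L\to\infty$, and $\nu^{-2}\sim L/(2\mu)$ as $\mu L\to0$. In the second case $k(t)\approx1-t/L$. The rule $w^+$ is then a triangular average with a small extra weight on the freshest observation.

To compare with existing announcements, fix $\mu$ and $L$ and let $\Delta\to0$. The constant delay has $\Kl\sim\pi/(2\mu\Delta)$ by \cite{PRW}. For velocity announcements, the formula for the critical delay in \cite[Theorem 2.8]{NPRW} shows that the critical load is at most $\sqrt{1+\pi^2/(\mu\Delta)^2}$. For equal weights, $F(i\xi)$ is negative at the root of $\xi(\Delta+L/2)+\arctan(\xi/\mu)=\pi$. This root stays away from $2\pi/L$, so $\Kl$ stays bounded.

\begin{remark}
The rules that approach the constants in \eqref{law} may have negative weights. The oscillations behind the upper bound for $\Kg$ may need many queues and a choice model other than logit. For two logit queues, the best load up to which the equilibrium is both linearly stable and globally attracting lies between the two expressions in \eqref{law}. We do not determine it more precisely.
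\end{remark}

We will use the following facts repeatedly.

\begin{lemma}\label{basic}
Let $w$ be a rule and $K>0$.
\begin{enumerate}
\item[(a)] If $K<\Kl(w)$, then $E$ omits $(-\infty,0]$ on $\Re s\ge0$. If $E$ omits $(-\infty,0]$ on the imaginary axis, then $K\le\Kl(w)$.
\item[(b)] $\Kg(w)\le\Kl(w)$.
\item[(c)] The real analytic function $\Im E(i\xi)$ takes both signs on $\xi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $E(s)\in(-\infty,0]$ exactly when $1+K'F(s)=0$ for some $K'\in(0,K]$. Since $F\to0$ at infinity in $\Re s\ge0$, roots can enter this half-plane only through the imaginary axis as $K'$ increases from zero. This proves (a).

For (b), take $N=2$ and $\Omega=|y|^2/(2\theta)$. Near the equilibrium this model is linear, with characteristic function $1+K'F$ at load $K'$. An imaginary root therefore gives a small nonconstant periodic solution. Now use (a).

For (c), let $\zeta$ be the autocorrelation of a nonzero real smooth function of short support, so that $\zeta$ is supported in $(-\Delta,\Delta)$. Then $\hat\zeta(i\xi)$ is even and positive almost everywhere. Since $(f*\zeta')(0)=0$, Fourier inversion gives $\int_0^\infty\xi\,\hat\zeta(i\xi)\Im F(i\xi)\,d\xi=0$. Finally $\Im F(i\xi)\not\equiv0$, since otherwise $f$ would be even and hence zero.
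\end{proof}

\section{Conditions for Global Convergence}\label{sec:global}

Our first condition is the criterion of \cite{ZF}, with a direct proof for this model.

\begin{proposition}\label{suff}
Let $\kappa$ be a probability measure on $[0,\infty)$ and put $Z=1-\hat\kappa$. If
\begin{equation}\label{mult}
\inf_{\xi\ge\xi_1}\Re\,[Z(i\xi)E(i\xi)]>0\qquad\text{for every }\xi_1>0,
\end{equation}
then $K\le\Kg(w)$.
\end{proposition}

\begin{proof}
A model with sensitivity $\theta$ also has every larger sensitivity, so we may assume $\lambda\theta/\mu=K$. Since $E(0)>0$ and $E$ is bounded, there are $\epsilon,c>0$ with $\Re[(Z+\epsilon)E]\ge c$ on the whole imaginary axis.

\paragraph{An inequality from customer choice}
For $t\ge0$ put
\[
u(t)=p(m(t))-p^*,\qquad v(t)=-\theta\,(m(t)-q^*)-u(t),
\]
and set $u=v=0$ for $t<0$. Extend $\Omega$ by $+\infty$ outside $\Sigma_N$. The function $\Theta=\theta\Omega-|\cdot|^2/2$ is convex, and $-\theta m-p(m)\in\partial\Theta(p(m))$. Let $\Psi$ be the convex conjugate of
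\[
x\mapsto\Theta(p^*+x)-\Theta(p^*)+\ip{\theta q^*+p^*}{x}.
\]
This last function is nonnegative, vanishes at zero and has compact domain. Hence $\Psi$ is finite, $\Psi\ge0$, $\Psi(0)=0$, and $u(t)\in\partial\Psi(v(t))$. It follows that $\ip{u}{v}\ge0$ and, for $h\ge0$,
\[
\int_0^T\ip{u(t)}{v(t)-v(t-h)}\,dt\ \ge\ \int_0^T[\Psi(v(t))-\Psi(v(t-h))]\,dt\ \ge\ 0 .
\]
Integrating against $\kappa$ gives $\int_0^T\ip{u}{(Z+\epsilon)v}\,dt\ge0$, where transforms act as causal convolutions.

\paragraph{Using the queue dynamics}
Solving \eqref{model} for $q$ in terms of $u$ gives $v=-Eu+e$. The term $e$ depends only on the initial functions and decays exponentially. By causality and Plancherel's theorem,
\[
c\,\|u\|_{L^2(0,T)}^2\le\int_0^T\ip{u}{(Z+\epsilon)Eu}\,dt\le(2+\epsilon)\,\|u\|_{L^2(0,T)}\,\|e\|_{L^2(0,\infty)} .
\]
Thus $u\in L^2(0,\infty)$. Since $\frac{d}{dt}(q-q^*)=\lambda u-\mu(q-q^*)$, we conclude that $q(t)\to q^*$.
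\end{proof}

For the converse we need a larger class of multipliers. By a \emph{L\'evy exponent} we mean a function
\begin{equation}\label{levy}
\Lambda(\xi)=id\xi+\int_{[-\infty,\infty]}\Big(1-e^{-i\xi h}-\frac{i\xi h}{1+h^2}\Big)\frac{1+h^2}{h^2}\,G(dh),
\end{equation}
where $d$ is real and $G$ is a nonzero finite positive measure. The integrand is $\xi^2/2$ at $h=0$ and $1$ at $h=\pm\infty$. By the L\'evy--Khintchine formula, $e^{-t\Lambda(\xi)}$ is the expectation of $e^{-i\xi X_t}$ for a possibly killed L\'evy process $X$. In particular $\Re\Lambda\ge0$. The zeros of $\Lambda$ lie in a proper closed subgroup of $\mathbb R$, so there are at most countably many.

\begin{proposition}\label{nec}
If $0<K<\Kg(w)$, there is a L\'evy exponent $\Lambda$ with $\Re[\Lambda(\xi)E(i\xi)]\ge0$ for all real $\xi$.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the cone of nonnegative smooth functions with compact support in $(0,\infty)$. For $\rho\in\mathcal S$ put
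\[
D_\rho(h)=\int\Re\,[(1-e^{-i\xi h})E(i\xi)]\,\rho(\xi)\,d\xi,\qquad b(\rho)=D_\rho'(0)=\int\Re\,[i\xi E(i\xi)]\,\rho(\xi)\,d\xi .
\]
By Lemma \ref{basic}(c), $b$ takes both signs. When $b(\rho)=0$, the function $J_\rho(h)=D_\rho(h)(1+h^2)/h^2$ extends continuously to $[-\infty,\infty]$. We show that no such $J_\rho$ is strictly negative, and then separate. Suppose that one is. Then $D_\rho(h)\le-c\min(h^2,1)$ for some $c>0$.

\paragraph{Reducing to finitely many frequencies}
Let $D_\rho^T$ be the Riemann sum for $D_\rho$ over the points of $(2\pi/T)\mathbb Z$. The function $D_\rho$ is a constant minus a Schwartz function. By Poisson summation, the $C^2[-T/2,T/2]$ norm of $D_\rho^T-D_\rho$ tends to zero as $T\to\infty$. Fix $\rho_\pm\in\mathcal S$ with $b(\rho_\pm)=\pm1$. By adding a multiple of $\rho_+$ or $\rho_-$ that tends to zero, we can make the derivative of the Riemann sum vanish at $h=0$. The corrected sum differs from $D_\rho$ by at most $o(1)\min(h^2,1)$ on $[-T/2,T/2]$, and it is $T$-periodic. For large $T$ we thus obtain $a_1,\dots,a_n>0$ and positive $\xi_1,\dots,\xi_n\in(2\pi/T)\mathbb Z$, with $n\ge1$, such that
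\begin{equation}\label{dual}
\sum_j a_j\Re\,[(1-e^{-i\xi_jh})E(i\xi_j)]\le0\qquad\text{for all }h\in\mathbb R .
\end{equation}

\paragraph{Building an oscillating system}
Take $N=2n+1$, and identify $\mathbb C^n$ isometrically with the vectors in $\mathbb R^N$ whose entries sum to zero. Define
\[
u(t)=\big(\sqrt{a_j}\,e^{i\xi_jt}\big)_j,\qquad v(t)=-\big(\sqrt{a_j}\,E(i\xi_j)\,e^{i\xi_jt}\big)_j .
\]
Let $\mathbf e$ be the center of $\Sigma_N$, and scale the $a_j$ down so that $\mathbf e+u(t)\in\Sigma_N$ for all $t$. Inequality \eqref{dual} says that $\ip{u(t)-u(t')}{v(t')}\le0$ for all $t,t'$. Therefore the convex function
\[
\Theta(x)=\max_{t'}\ \ip{x-u(t')}{v(t')}
\]
has $v(t)\in\partial\Theta(u(t))$. Take $\Omega(y)=\frac12|y-\mathbf e|^2+\Theta(y-\mathbf e)$, $\theta=1$ and $\lambda=K\mu$. Let $q$ be the periodic solution of $\dot q=\lambda(\mathbf e+u)-\mu q$. Its announcement is $m=K\mathbf e-u-v$, so the optimality condition gives $p(m(t))=\mathbf e+u(t)$. Hence $q$ is a nonconstant periodic solution of \eqref{model} at load $K$. This contradicts $K<\Kg(w)$.

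\paragraph{Separating}
The convex cone $\{J_\rho:b(\rho)=0\}$ therefore misses the open cone of strictly negative functions in $C[-\infty,\infty]$. By the Hahn--Banach and Riesz theorems, some probability measure $G$ has $\int J_\rho\,dG\ge0$ for all these $\rho$. Let $\Lambda_0$ be \eqref{levy} with $d=0$, and put $a(\rho)=\int\Re[\Lambda_0E]\rho\,d\xi$. By Fubini's theorem, $a(\rho)\ge0$ whenever $b(\rho)=0$. In particular $-a(\rho_+)\le a(\rho_-)$ whenever $b(\rho_\pm)=\pm1$. Choose $d$ between the supremum of the left side and the infimum of the right side. Then $a+db\ge0$ on $\mathcal S$. This is the claim for $\xi>0$, and the rest follows by conjugation and continuity.
\end{proof}

\section{Upper Bounds on the Critical Load}\label{sec:upper}

We estimate $E(0)=1+K$ through the value of $E$ at a point $\sigma>0$. The window limits how far $E$ can fall between $0$ and $\sigma$. The lag limits the size of $E(\sigma)$.

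\subsection{The Restriction Imposed by the Window}

\begin{proposition}\label{window}
Let $0<K<\Kl(w)$, $\sigma>0$ and $M=L+\Delta$. Put
\[
\psi(x)=Mx+2\arctan(x/\mu)+2\arctan(x/\sigma),
\]
and let $x_1$ solve $\psi(x_1)=\pi$. Then $E(0)\le(1+\sigma^2/x_1^2)\,E(\sigma)$.
\end{proposition}

\begin{proof}
Define nodes $x_j$ by $\psi(x_j)=(2j-1)\pi$ for $j\ge1$. The proof only uses that $w$ is supported in $[0,M]$, so we may increase $M$ slightly and then pass to the limit. The nodes decrease strictly with $M$, and the zeros of $\Im E(i\xi)$ are isolated. We may therefore assume that no node is such a zero.

\paragraph{Correcting the sign}
Take a large $Y$ that is not a node. Let $(\alpha_l,\beta_l)$ be the finitely many components of $\{\xi\in(x_1,Y):\Im E(i\xi)>0\}$, and put
\[
\Pi(s)=\prod_l\frac{s^2+\beta_l^2}{s^2+\alpha_l^2}.
\]
On $(x_1,Y)$ we have $\Pi(i\xi)\Im E(i\xi)\le0$ away from the poles. For $\xi>Y$ we have $0\le\Pi(i\xi)\le1$. Also $0<\Pi(\sigma)\le\Pi(0)$. Finally, the value $c_l$ of $(s^2+\alpha_l^2)\Pi(s)$ at $s=i\alpha_l$ is nonnegative.

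\paragraph{A contour integral}
Let
\[
B(s)=e^{-sM}\,\frac{\mu-s}{\mu+s}\cdot\frac{\sigma-s}{\sigma+s},\qquad I(s)=\frac{(s^2+x_1^2)\,\Pi(s)\,E(s)}{s\,(\sigma^2-s^2)\,(1+B(s))}.
\]
We have $|B|=1$ only on the imaginary axis, where $B(i\xi)=e^{-i\psi(\xi)}$. So the zeros of $1+B$ are the points $\pm ix_j$, and $B'(\pm ix_j)=\psi'(x_j)\ge M$. The poles of $B$ cancel the singularities of $I$ at $-\mu$ and $-\sigma$.

On the circles $|s|=2\pi n/M$ with $n$ large,
\[
|1+B|\ge c\max(1,|e^{-sM}|),\qquad |E-1|\le C\max(1,|e^{-sM}|)/|s| .
\]
Thus $sI(s)$ is bounded on these circles. It tends to $-1$ in each direction of the open right half-plane, and to $0$ in each direction of the open left half-plane. By dominated convergence, the residues of $I$ sum to $-1/2$.

\paragraph{Computing the residues}
The poles at $0$ and $\sigma$ contribute
\begin{equation}\label{res}
\frac{x_1^2\,\Pi(0)E(0)-(\sigma^2+x_1^2)\,\Pi(\sigma)E(\sigma)}{2\sigma^2}.
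\end{equation}
For $j\ge2$, the pair $\pm ix_j$ contributes
\[
\frac{2(x_1^2-x_j^2)\,\Pi(ix_j)\Im E(ix_j)}{x_j(\sigma^2+x_j^2)\,\psi'(x_j)} .
\]
This is nonnegative when $x_j<Y$. When $x_j>Y$ it is $O(x_j^{-2})$, uniformly in $Y$. Choose $Y$ so large that these last terms have total absolute value below $1/2$.

If $\alpha_l>x_1$, then $E(i\alpha_l)$ is real, and it is positive by Lemma \ref{basic}(a). Since $\Re\frac1{1+B}=\frac12$ on the axis, the pair $\pm i\alpha_l$ contributes
\[
\frac{(\alpha_l^2-x_1^2)\,c_l\,E(i\alpha_l)}{2\alpha_l^2(\sigma^2+\alpha_l^2)}\ge0 .
\]
If some $\alpha_l$ equals $x_1$, then $\Im E(ix_1)>0$, and the pair $\pm ix_1$ contributes
\[
\frac{2c_l\Im E(ix_1)}{x_1(\sigma^2+x_1^2)\,\psi'(x_1)}\ge0 .
\]
Otherwise $I$ is regular at $\pm ix_1$. It follows that \eqref{res} is negative. Since $0<\Pi(\sigma)\le\Pi(0)$ and $E(\sigma)>0$, this proves the claim.
\end{proof}

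\subsection{The Restriction Imposed by the Lag}

We use three classical results. A \emph{Bernstein function} is the Laplace exponent of a possibly killed subordinator.
\begin{enumerate}
\item[(W)] Every L\'evy exponent has a Wiener--Hopf factorization $\Lambda(\xi)=\phi_+(i\xi)\,\phi_-(-i\xi)$, where $\phi_\pm$ are nonzero Bernstein functions \cite[Chapter VI]{Ber}, \cite[Chapter 6]{Kyp}.
\item[(B)] A nonzero Bernstein function $\phi$ is continuous on $\Re s\ge0$, and is analytic with positive real part on $\Re s>0$. Both $\phi(s)/s$ and $1/\phi(s)$ are Laplace transforms of positive measures on $[0,\infty)$ \cite{SSV}.
\item[(H)] Let $R$ be analytic with $\Re R\ge0$ on $\Re s>0$, and real on $(0,\infty)$. Then $R(s)=cs+\int_{[0,\infty)}\frac{s}{s^2+\xi^2}\,\tau(d\xi)$, where $c\ge0$ and $\tau$ is a positive measure with $\int(1+\xi^2)^{-1}\tau(d\xi)<\infty$. This is the Herglotz representation.
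\end{enumerate}

\begin{proposition}\label{lag}
Let $K,\sigma>0$ and $z=e^{-\sigma\Delta}$. Then
\[
E(\sigma)\le\frac{(1+z)^2}{(1-z)^2}\quad\text{if }K<\Kl(w),\qquad\quad E(\sigma)\le\frac{1+z}{z(1-z)^2}\quad\text{if }K<\Kg(w).
\]
\end{proposition}

\begin{proof}
In both cases $|\arg E|<\pi$ on $\Re s\ge0$, by Lemma \ref{basic}.

\paragraph{The local bound}
The function
\[
\omega=\frac{\sqrt E-1}{\sqrt E+1}=\frac{KF}{(\sqrt E+1)^2}
\]
has modulus at most one, and $e^{s\Delta}\omega(s)$ is bounded on $\Re s\ge0$. By the Phragm\'en--Lindel\"of principle, $|\omega(\sigma)|\le z$. This is the first inequality.

\paragraph{Factoring the multiplier}
Now let $K<\Kg(w)$. Take $\Lambda$ from Proposition \ref{nec}, factor it by (W), and put
\[
R_0=\phi_+/\phi_-,\qquad R=E\,R_0 .
\]
The function $\arg E+\arg\phi_+-\arg\phi_-$ is a bounded harmonic argument of $R$. Consider a boundary point $i\xi$ with $\Lambda(\xi)\ne0$. There $\arg\phi_+-\arg\phi_-$ lies in $[-\pi,\pi]$ and is an argument of $\Lambda(\xi)$, so it lies in $[-\pi/2,\pi/2]$. Thus $\arg R$ lies in $(-3\pi/2,3\pi/2)$. Its cosine is nonnegative because $\Re[\Lambda E]\ge0$. Hence $|\arg R|\le\pi/2$ almost everywhere on the boundary, and therefore throughout the half-plane.

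\paragraph{Comparing two responses}
By (H), $R(s)/s^2$ is the Laplace transform of the continuous function
\[
P(t)=c+\int\frac{1-\cos\xi t}{\xi^2}\,\tau(d\xi).
\]
Since $|\sin nx|\le n|\sin x|$, we have $P(nt)\le n^2P(t)$ for integers $n\ge1$. By (B), $R_0(s)/s^2$ is the transform of a nonnegative nondecreasing function $P_0$. We have $P=P_0+Kf*P_0$ almost everywhere, and $f$ vanishes before time $\Delta$. So $P=P_0$ almost everywhere on $[0,\Delta)$.

Consequently $P$ is nondecreasing on $[0,\Delta]$, and $P_0(t)\ge P(\Delta)$ for $t\ge\Delta$. Also $P(t)\le(n+1)^2P(\Delta)$ for $n\Delta\le t<(n+1)\Delta$. Taking transforms gives
\[
R_0(\sigma)\ge\sigma zP(\Delta),\qquad R(\sigma)\le\sigma P(\Delta)(1-z)\sum_{n\ge0}(n+1)^2z^n=\sigma P(\Delta)\frac{1+z}{(1-z)^2}.
\]
Since $R_0(\sigma)>0$ and $E=R/R_0$, the second inequality follows.
\end{proof}

Combining the two restrictions gives bounds that hold for all parameter values.

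\begin{theorem}\label{upper}
Let $\epsilon=\sqrt{\Delta/L}$ and $U=(1+\epsilon)^4+\pi^2\epsilon^2$. Every rule satisfies
\[
(\nu\Delta)^2\Kl(w)\le U\,\epsilon^2\,\frac{(1+e^{-\epsilon})^2}{(1-e^{-\epsilon})^2},\qquad(\nu\Delta)^2\Kg(w)\le U\,\epsilon^2\,\frac{1+e^{\epsilon}}{(1-e^{-\epsilon})^2}.
\]
The right sides tend to $4$ and $2$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Take $\sigma=\epsilon/\Delta$. Then $M+2/\sigma=L(1+\epsilon)^2$, so \eqref{nu} gives $\psi(\nu/(1+\epsilon)^2)\le\pi$. Thus $x_1\ge\nu/(1+\epsilon)^2$. Since $\nu\Delta\le\pi\epsilon^2$, we obtain $(\nu\Delta)^2(1+\sigma^2/x_1^2)\le U\epsilon^2$. Now apply Propositions \ref{window} and \ref{lag}.
\end{proof}

\section{Announcements That Reach the Bounds}\label{sec:lower}

The critical loads and the product $\nu\Delta$ do not depend on the unit of time. In this section we take $\Delta=1$ and let $L\to\infty$. No constant or threshold below depends on $\mu$.

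\subsection{The Weight Profile}

The profile \eqref{profile} makes the queue respond like a double integrator at high frequency, while its phase lag never exceeds $\pi$.

\begin{lemma}\label{prof}
The profile satisfies $k\ge0$, $k(0)=1$ and $k(L)=0$. The function $\Gamma(s)=\hat k(s)/(s+\mu)$ has $\Gamma(0)=\nu^{-2}$. For $\xi>0$ we have $\Gamma(i\xi)\ne0$ and
\begin{align}
-\pi\le\arg\Gamma(i\xi)&\le-\arctan(\xi L/\pi^2),\label{G1}\\
|\xi^2\Gamma(i\xi)+1|&\le10/(\xi L)&&\text{if }\xi L\ge2\pi,\label{G2}\\
|\Gamma(i\xi)|&\ge1/(20\xi^2)&&\text{if }\xi L\ge1.\label{G3}
\end{align}
\end{lemma}

\begin{proof}
We can write
\begin{equation}\label{Hchi}
H(x)=x\chi(x)+\frac{\sin\nu x}{\nu},\qquad \chi(x)=\cos\nu x+\frac\mu\nu\sin\nu x=\frac{\cos(\nu(x-L/2))}{\cos(\nu L/2)} .
\end{equation}
Since $\nu L<\pi$, both terms of $H$ are nonnegative on $[0,L]$. Also $H(0)=0$, and $H(L)=\ell$ because $\sin\nu L=2\mu\nu/(\mu^2+\nu^2)$.

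\paragraph{Computing the transform}
In this proof let $B(s)=e^{-sL}(\mu-s)/(\mu+s)$. Then $B(i\xi)=e^{-i\psi(\xi)}$ with $\psi(\xi)=L\xi+2\arctan(\xi/\mu)$. Note that $\psi(\nu)=\pi$ and $\psi'(\nu)=\ell$. We claim that
\begin{equation}\label{Gamma}
\Gamma(s)=\frac1{s^2+\nu^2}-\frac{2s\,(1+B(s))}{\ell\,(s^2+\nu^2)^2}.
\end{equation}
Since $B(\pm i\nu)=-1$ and $B'(\pm i\nu)=\ell$, the right side has no pole at $\pm i\nu$. So its product with $s+\mu$ is entire. The transform of $H$ over $(0,\infty)$ is $2s(s+\mu)/(s^2+\nu^2)^2$. Hence $\hat k(s)$ equals
\[
\frac{2s(s-\mu)\,e^{-sL}}{\ell\,(s^2+\nu^2)^2}
\]
plus a rational function vanishing at infinity. The same is true of $s+\mu$ times the right side of \eqref{Gamma}. The difference is entire, rational and zero at infinity, which proves \eqref{Gamma}.

Put $\gamma=4\xi\cos(\psi/2)/(\ell(\nu^2-\xi^2))$, with $\gamma=1$ at $\xi=\nu$. Then \eqref{Gamma} gives
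\begin{equation}\label{axis}
(\nu^2-\xi^2)\,\Gamma(i\xi)=1-i\gamma e^{-i\psi/2},\qquad-\Im\Gamma(i\xi)=\frac{\ell\gamma^2}{4\xi}.
\end{equation}

\paragraph{Estimating the modulus}
Recall that $\nu<\pi/L$ and $\ell\ge L$. If $\xi L\ge2\pi$, then $\nu\le\xi/2$ and $|\gamma|\le16/(3\xi L)$, and \eqref{G2} follows from \eqref{axis}. Next, use the first identity in \eqref{axis} when $|\gamma|\le1/2$, and the second otherwise. This gives
\[
|\Gamma(i\xi)|\ge\min\Big\{\frac1{2|\nu^2-\xi^2|},\ \frac L{16\xi}\Big\},
\]
which proves \eqref{G3} and shows that $\Gamma(i\xi)\ne0$.

\paragraph{Estimating the phase}
Since $\Im\Gamma\le0$, it suffices to prove $-\Im\Gamma\ge(\xi L/\pi^2)\Re\Gamma$. By concavity, $\psi(\xi)-\pi\le\ell(\xi-\nu)$.

If $\xi\le\nu$, this gives $\cos(\psi/2)\ge\ell(\nu-\xi)/\pi$, so $\gamma\ge2\xi/(\pi\nu)$. Hence $-\Im\Gamma\ge\xi L/(\pi^2\nu^2)$. Because $k\ge0$, we also have $|\Gamma(i\xi)|\le\Gamma(0)=\nu^{-2}$.

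If $\xi>\nu$, it gives $|\cos(\psi/2)|\le\ell(\xi-\nu)/2$, so $|\gamma|\le2\xi/(\xi+\nu)$. Hence
\[
\Re\Gamma\le\frac{|\gamma|-1}{\xi^2-\nu^2}\le\frac1{\xi^2}.
\]
Thus $\Re\Gamma>0$ forces $|\gamma|>1$, and then $-\Im\Gamma\ge L/(4\xi)\ge(\xi L/4)\Re\Gamma$.
\end{proof}

\subsection{Reaching the Constants Four and Two}

We convolve the profile with a short filter that compensates for the lag.

\begin{proposition}\label{lower}
As $L\to\infty$, uniformly in $\mu$,
\[
\liminf\ \nu^2\sup_w\Kl(w)\ge4,\qquad\liminf\ \nu^2\sup_w\Kg(w)\ge2 .
\]
\end{proposition}

\begin{proof}
Fix $\delta>0$, and let $\omega(s)=e^{-s}(1+\delta s)^{-4}$. This is the transform of a probability measure on $[1,\infty)$ with mean $a=1+4\delta$ and variance $4\delta^2$. Put $Z=1-\omega$ and, for $j=1,2$,
\[
E_j=\frac{(1+\omega)^j}{(1-\omega)^2},\qquad A_j=\frac{2^j}{a^2},\qquad C_j(s)=\frac{s^2\,(E_j(s)-1)}{A_j}.
\]
We use $j=2$ for the local bound and $j=1$ for the global bound.

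\paragraph{Constructing the rule}
For small $\eta>0$, the only zero of $1-\omega$ in $\Re s\ge-\eta$ is a simple zero at the origin. On that half-plane $C_j$ is analytic, $C_j(0)=1$, and $C_j(s)=O(|e^{-s}|(1+|s|)^{-2})$. By shifting the contour in the inversion integral, $C_j$ is the transform of a real continuous function that vanishes for $t<1$ and decays exponentially. Restrict this function to $[1,T]$ and normalize its integral to one. Call the result $c_T$ and its transform $C_{j,T}$. As $T\to\infty$, $C_{j,T}\to C_j$ uniformly on the imaginary axis, together with two derivatives.

Let $k_0,\nu_0,\Gamma_0$ be the quantities of Lemma \ref{prof} for the window $L_0=L+1-T$. Then
\[
w=(\nu_0^2/\mu)\,k_0*c_T
\]
has mass one and is supported in $[1,L+1]$, so it is a rule. At load $K=A_j/\nu_0^2$ it has
\[
E=1+A_j\,C_{j,T}\,\Gamma_0 .
\]
We will choose a frequency $\xi_0$, then $T$, and then take $L$ large.

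\paragraph{Low frequencies}
Expanding at the origin gives
\[
Z(s)=as\,(1-b_Zs+O(s^2)),\qquad b_Z=\frac a2+\frac{2\delta^2}a,\qquad C_j'(0)=2b_Z-\frac{ja}2 .
\]
So $C_2'(0)>0$ and $C_1'(0)>b_Z$. Choose $0<b_-<C_j'(0)<b_+$, with $b_->b_Z$ if $j=1$. There is $\xi_0\in(0,1/b_+)$ such that, for $0<\xi\le\xi_0$ and all large $T$,
\[
b_-\xi\le\arg C_{j,T}(i\xi)\le b_+\xi,\qquad\text{and, if $j=1$,}\qquad\frac\pi2-b_-\xi\le\arg Z(i\xi)<\frac\pi2 .
\]
For large $L_0$ we have $\arctan(\xi L_0/\pi^2)\ge b_+\xi$ on $[0,\xi_0]$. By \eqref{G1},
\[
-\pi+b_-\xi\le\arg(C_{j,T}\Gamma_0)\le0\qquad(0<\xi\le\xi_0).
\]
For $j=2$, this shows that $E(i\xi)\notin(-\infty,0]$. For $j=1$, it shows that $\Re[ZC_{1,T}\Gamma_0]\ge0$, so $\Re[ZE]\ge\Re Z>0$.

\paragraph{High frequencies}
For $\xi\ge\xi_0$ we have $|\omega(i\xi)|\le r$ for some $r<1$. So $E_2(i\xi)$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$, and
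\[
\Re[ZE_1]=\Re\frac{1+\omega}{1-\omega}\ge\frac{1-r}{1+r}.
\]
By \eqref{G2}, we can make $|E-E_j|$ uniformly as small as we like on $\xi\ge\xi_0$, by taking first $T$ and then $L$ large. Both properties then pass to $E$, with a smaller positive lower bound in the second.

\paragraph{Passing to the limit}
Lemma \ref{basic}(a) gives $\Kl(w)\ge A_2/\nu_0^2$ for $j=2$. Proposition \ref{suff} gives $\Kg(w)\ge A_1/\nu_0^2$ for $j=1$. By \eqref{nu}, $\nu$ decreases and $\nu L$ increases with $L$. Hence $1\le\nu_0/\nu\le L/L_0\to1$. Finally let $\delta\to0$.
\end{proof}

\subsection{An Average with Nonnegative Weights}

\begin{proposition}\label{positive}
For all $L$ above an absolute constant, $\Kg(w^+)\ge1/(2\nu^2)$.
\end{proposition}

\begin{proof}
Let $d(t)=\max\{-k(t)-2k'(t),0\}$ be the part removed in \eqref{wplus}.

\paragraph{Bounding the removed part}
The functions $\chi(x)$ and $\sin\nu x$ in \eqref{Hchi} are concave and nonnegative on $[0,L]$. This gives $xH'(x)\le2H(x)$, so $H-2H'\ge0$ for $x\ge4$. Also $H\ge0$ and $H'(x)\le2+2\mu x$. Therefore $\int d\le32(1+\mu)/L$, and
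\begin{equation}\label{dbound}
\Big|\frac{\hat d(i\xi)}{\mu+i\xi}\Big|\le\frac{32}L\Big(1+\frac1\xi\Big).
\end{equation}
Since $k(0)=1$ and $k(L)=0$, the measure \eqref{wplus} has transform $e^{-s}[(1+2s)\hat k+\hat d]$. Its mass $W$ is at least $\mu/\nu^2$. At load $K=W/(2\mu)\ge1/(2\nu^2)$,
\[
E(s)=1+\frac{e^{-s}}2\Big[(1+2s)\Gamma(s)+\frac{\hat d(s)}{s+\mu}\Big].
\]
We verify \eqref{mult} with $Z=s/(s+2)$, which corresponds to an exponential distribution $\kappa$. Fix $\xi_0\in(0,1)$ so that the argument of $Ze^{-s}(1+2s)$ at $s=i\xi$, which is $\pi/2+\xi/2+O(\xi^3)$, lies in $[\pi/2+\xi/4,\ \pi/2+\xi]$ for $0<\xi\le\xi_0$.

\paragraph{Low frequencies}
Let $\xi\le1/L$. Since $w^+$ is a positive measure on $[1,L+1]$, the argument of $ZF$ lies in $[-\xi(L+3/2),\ \pi/2]$. This interval is contained in $[-\pi/2,\pi/2]$ when $L\ge3$.

Now let $1/L\le\xi\le\xi_0$. By \eqref{G3} and \eqref{dbound},
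\[
E-1=\tfrac12e^{-s}(1+2s)\,\Gamma\cdot(1+O(\xi/L)).
\]
By \eqref{G1}, the argument of $Z(E-1)$ lies between
\[
-\frac\pi2+\frac\xi4-O(\xi/L)\qquad\text{and}\qquad\frac\pi2+\xi+O(\xi/L)-\arctan\frac{\xi L}{\pi^2}.
\]
For large $L$ it is again in $[-\pi/2,\pi/2]$. In both ranges $\Re[ZE]\ge\Re Z>0$.

\paragraph{High frequencies}
By \eqref{G2} and \eqref{dbound}, $E$ differs from $E_\infty=1+e^{-s}(1+2s)/(2s^2)$ by $O(1/L)$, uniformly on $\xi\ge\xi_0$. A direct computation gives
\[
\Re[ZE_\infty]=\frac{Q(\xi)}{2(4+\xi^2)},\qquad Q(\xi)=2\xi^2+3\cos\xi-2(1+\xi^2)\frac{\sin\xi}\xi .
\]
For $y=\xi^2\le4$, the Taylor bounds for sine and cosine give
\[
Q\ge1-\frac76y+\frac{53}{120}y^2-\frac{y^3}{48}\ge1-\frac76y+\frac{43}{120}y^2>0,
\]
because the last quadratic has negative discriminant. For $\xi>2$ we have $Q\ge2\xi^2-2\xi-3-2/\xi>0$. Since $\Re[ZE_\infty]\to1$ as $\xi\to\infty$, it has a positive lower bound on $\xi\ge\xi_0$. The same holds for $\Re[ZE]$ when $L$ is large, and Proposition \ref{suff} applies.
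\end{proof}

Theorem \ref{upper} and Propositions \ref{lower} and \ref{positive} together prove Theorem \ref{main}.

\section{Conclusion and Future Research}\label{sec:conc}

When the lag is short compared with the window, the weights of a moving average change the order of magnitude of the demand that the fluid model can carry without oscillating. For a fixed window and service rate, equal weights carry a bounded load and the freshest observation carries a load of order $1/\Delta$. The best weights carry a load of order $1/\Delta^2$, and no linear rule does better. Asking for convergence from every initial state, for every number of queues and every perturbed utility model, costs asymptotically a factor of two.

Two constants remain undetermined. For global stability of two logit queues, the best constant lies between $2$ and $4$. For $\Kg$ restricted to nonnegative weights, it lies between $1/2$ and $2$. Our results also concern stability alone. It would be useful to know how much load must be given up to obtain a prescribed rate of convergence, or to limit the amplification of random arrivals. Finally, the profile $k$ relies on exponential service, and the best profile for other service distributions is unknown to us.

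\end{document}
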